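# Sharp Stability Threshold of the Heavy Ball Method under Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Heavy-ball momentum is a standard part of model training, but its effect on generalization is only partly understood, even for smooth convex losses. Chen, Jin and Yu (2018) proved that its uniform stability grows linearly with the number of iterations on quadratics, and conjectured the same for all smooth convex losses. We settle this conjecture. With step size $\eta$, momentum $\beta$ and smoothness $L$, it holds exactly when $\eta L\le 2(1-\beta)^2/(1+\beta)$. Up to this threshold we find the exact worst-case stability, for every step size schedule and batch size. The proof extends a comparison lemma of Pan et al. (2024) from changing step sizes to changing, non-commuting Hessians. Between the threshold and the classical convergence limit $\eta L=2(1-\beta)$, we identify the exponential rate at which instability grows, and prove that this growth saturates because heavy ball stays close to gradient flow for all time. As a consequence, the optimally stopped excess risk on $n$ samples jumps from $O(n^{-1/2})$ to $\Theta(1/\ln^2 n)$ at the threshold.

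## 1 Introduction

Most learning algorithms apply a gradient method to an empirical risk
$$F_S(w)=\frac1n\sum_{i=1}^n\ell(w;z_i),$$
while the quantity of interest is the population risk $F(w)=\mathbb E_z\,\ell(w;z)$. The main dimension-free link between the two is uniform stability, which measures how much the output changes when one example is replaced (Bousquet and Elisseeff, 2002). For smooth convex losses, $T$ steps of gradient descent have stability $O(T/n)$ (Hardt et al., 2016).

In practice, gradient methods are usually run with heavy-ball (HB) momentum (Polyak, 1964). Chen et al. (2018) studied HB with constant parameters in the range $\eta L<2(1-\beta)$, where it converges on smooth convex objectives. For $G$-Lipschitz quadratic losses they proved the stability bound
$$\frac{4\eta G^2T}{(1-\sqrt\beta)\,n},\tag{1.1}$$
and conjectured that it extends to general smooth convex losses. They made a parallel conjecture for Nesterov's accelerated method, which Attia and Koren (2021) disproved. That counterexample uses momentum tending to one and leaves the heavy-ball question open: *For which parameters is heavy ball as stable on smooth convex losses as on quadratics?*

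The obstacle is that two neighboring runs see a different curvature at every step, so their difference is governed by a product of non-commuting momentum matrices. Pan et al. (2024) met such products in another problem, the convergence of HB with decaying step sizes on quadratics. They showed that, when all eigenvalues are real, the product is dominated by a power of its most slowly contracting factor. Step size and curvature enter the momentum matrix only through their product, which suggests applying the same comparison to changing curvature. We find the exact range in which this works.

This leads to a second question: *What happens to generalization when the comparison fails?* We answer it with matching upper and lower bounds.

### 1.1 Our Contributions

1. We extend the comparison of Pan et al. (2024) to arbitrary positive semidefinite curvature, for $\eta L\le2(1-\beta)^2/(1+\beta)$. This gives the exact worst-case stability of stochastic HB in that range and proves (1.1) there (Theorem 2).
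2. For every larger step size with $\eta L<2(1-\beta)$, we disprove (1.1) and determine both the exponential growth rate of the instability and the level at which it saturates (Theorem 1 and Corollary 4). Saturation follows from a bound on the distance between HB and gradient flow that is uniform in time and needs no strong convexity (Theorem 3).
3. We show that the threshold also governs learning. Above it, the worst-case excess risk is $\Theta(1/T+1/\ln^2n)$ for all $T\le n/\ln^2n$ (Theorem 5).

## 2 Related Work

**HB + stability upper bounds:** The closest work is Lei et al. (2026). They bound the on-average model stability of stochastic HB on smooth convex losses when
$$\eta L\le\frac{(1-\beta)^2}{(1+\beta)(3-\beta)},$$
and lose a factor $(1-\beta)^{-3/2}$ relative to SGD. Our range is larger by a factor $2(3-\beta)$, and we lose only $(1-\beta)^{-1}$. Remark 1 gives this improvement in their setting.

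**Momentum + stability lower bounds:** Ramezani-Kebrya et al. (2024) gave a lower bound for HB that is linear in $T$. Theorem 2 shows that it is exact up to the threshold. Attia and Koren (2021) observed that non-convergent cycles of HB yield instability, but such cycles do not exist in the range considered here. We borrow their idea of scheduling the curvature along a drifting trajectory.

**HB + convergence:** Ghadimi et al. (2015) proved an $O(1/T)$ rate for averaged iterates when $\eta L<2(1-\beta)$. Kovachki and Stuart (2021) approximate HB by gradient flow on bounded time intervals. For implicit Euler on convex functions, an error bound uniform in time is due to Nochetto et al. (2000). We use their residual argument, and the new step is to bound the total residual of HB. Our quadratic inequalities are in the tradition of the circle criterion and Zames–Falb multipliers, brought to optimization by Lessard et al. (2016).

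**Overfitting in stochastic convex optimization:** Feldman (2016) built bad empirical minimizers from nearly orthogonal vectors. Amir et al. (2021) showed that gradient descent can overfit nonsmooth losses. Schliserman et al. (2024) and Livni (2024) reduced the dimension needed by encoding the sample in the iterate. Our risk lower bound uses these devices with smooth losses, on which gradient descent itself generalizes well.

## 3 Main Theory

### 3.1 Problem Setup

We rescale so that $L=G=1$. All losses are defined on $\mathbb R^d$, with $d$ arbitrary.

**Assumption 1** (Smooth convex loss). Each $\ell(\cdot;z)$ is convex and 1-smooth.

**Assumption 2** (Lipschitz loss). Each $\ell(\cdot;z)$ is 1-Lipschitz.

Fix $\beta\in(0,1)$. Starting from $w_{-1}=w_0=0$, HB iterates
$$w_{t+1}=w_t+\beta(w_t-w_{t-1})-\eta_tg_t.\tag{3.1}$$
Unless stated otherwise, $\eta_t\equiv\eta>0$ and $g_t=\nabla F_S(w_t)$. We write
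$$v_t=w_t-w_{t-1},\qquad \alpha=\frac{\eta}{1-\beta},\qquad \gamma_k=\frac{1-\beta^k}{1-\beta},\qquad \eta_*=\frac{2(1-\beta)^2}{1+\beta}.$$
Note that $\eta_*<2(1-\beta)$ and that $w_t=-\sum_{s<t}\eta_s\gamma_{t-s}g_s$.

Let $w_t,w'_t$ be the runs on two samples that differ in one example. Define
$$\mathrm{Stab}(n,T)=\sup|\ell(w_T;z)-\ell(w'_T;z)|,$$
where the supremum is over losses satisfying Assumptions 1 and 2, neighboring samples, and test examples $z$. Since the test loss may be linear, this equals $\sup\|w_T-w_T'\|$.

The growth rate of instability will be
$$\rho_*=\max\Big\{|r|:\ r^2-(1+\beta-\eta\zeta)r+\beta=0\ \text{ for some }\zeta\in\mathbb C,\ |\zeta-\tfrac12|\le\tfrac12\Big\}.\tag{3.2}$$
Throughout, $c,C,n_0$ are positive constants that depend only on $\eta$, $\beta$ and any chosen rates $\rho,\rho_1,\rho_2$. They may change from line to line.

### 3.2 Instability above the Threshold

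We begin with the negative result.

**Theorem 1.** *Let $\eta_*<\eta<2(1-\beta)$. Then $\rho_*>1$, and for every $\rho_1\in(1,\rho_*)$ and all $n,T\ge1$,*
$$\mathrm{Stab}(n,T)\ge c\left(\min\Big\{1,\frac{\rho_1^T}{n}\Big\}+\frac Tn\right).$$
*Dimension $d=3$ suffices.*

The proof is in Appendix A. For $\beta=0.9$, the conjecture fails for every $\eta\in(1/95,\,1/5)$, which is about 95% of the classical convergence range. For $\beta>1/3$, it fails even within the smaller range $\eta<1-\beta$.

### 3.3 Stability below the Threshold

Here $g_t$ may be the mean gradient over a batch $\mathcal B_t\subseteq\{1,\dots,n\}$ of size $M$. The batches are independent of the data, are shared by the two runs, and satisfy $\Pr(i\in\mathcal B_t)=M/n$. This covers full batches, uniform sampling and random reshuffling.

**Theorem 2.** *Under Assumptions 1 and 2, every schedule with $0\le\eta_t\le\eta_*$ satisfies*
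$$\mathbb E\|w_T-w'_T\|\le\frac2n\sum_{t=0}^{T-1}\eta_t\gamma_{T-t},$$
*with equality for a linear loss. In particular, for constant $\eta\le\eta_*$,*
$$\mathrm{Stab}(n,T)=\frac{2\eta}{n}\sum_{k=1}^T\gamma_k\le\frac{2\eta T}{(1-\beta)n}.$$

This is stronger than (1.1). Together, Theorems 1 and 2 decide the conjecture for all of its parameters.

**Remark 1.** Suppose the losses are nonnegative and satisfy only Assumption 1. Let $\eta\le\eta_*$ and $M=1$, with independent uniform indices. If the examples and the replacement example are i.i.d., then
$$\mathbb E\|w_T-w_T'\|^2\le\frac{16\eta^2}{(1-\beta)^2n}\Big(1+\frac Tn\Big)\sum_{t<T}\mathbb EF_S(w_t).$$
The corresponding bound of Lei et al. (2026) has $(1-\beta)^{-3}$ in its leading term.

Both results follow from one comparison. For symmetric $A$, let
$$\mathbf T(A)=\begin{bmatrix}(1+\beta)I-A&-\beta I\\ I&0\end{bmatrix},$$
and let $[\,\cdot\,]_{11}$ denote the upper-left block.

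**Lemma 1** (Domination by the extreme power). *If $0\preceq A_s\preceq\eta_*I$ for all $s$, then*
$$\big\|[\mathbf T(A_{k-1})\cdots\mathbf T(A_1)]_{11}\big\|\le\big\|[\mathbf T(0)^{k-1}]_{11}\big\|=\gamma_k.$$

For scalars $A_s\le(1-\sqrt\beta)^2$, this follows from the sign argument of Pan et al. (2024): they expand the product and show that every term has the same sign pattern. Near $\eta_*$ the eigenvalues are complex and that pattern is lost. We show that suitable partial sums remain nonnegative, which is enough after summation by parts. The details are in Appendix B.

### 3.4 Saturation of the Instability

Above the threshold, the matrix products can grow without bound. The distance between two actual runs behaves differently. Let $U_\tau(w)$ be the solution at time $\tau$ of the gradient flow $\dot u=-\nabla f(u)$ started at $w$.

**Theorem 3.** *Let $\eta<2(1-\beta)$, and run HB on any convex 1-smooth function $f$. Then for all $t\ge s\ge0$,*
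$$\big\|w_t-U_{\alpha(t-s)}(w_s)\big\|\le C\big(\|\nabla f(w_s)\|+\|v_s\|\big).$$

The constant does not depend on $f$, the dimension or the elapsed time. This yields an upper bound that matches Theorem 1.

**Corollary 4.** *Let $\eta_*<\eta<2(1-\beta)$. For every $\rho_2>\rho_*$ and all $n,T\ge1$,*
$$\mathrm{Stab}(n,T)\le C\left(\min\Big\{1,\frac{\rho_2^T}{n}\Big\}+\frac Tn\right).$$

The proof of Theorem 3 has two steps. We first apply the energy argument for HB in a frame that moves with a running average of the gradients. This bounds the total fluctuation of the velocity by the initial gradient and velocity. We then show that this fluctuation, together with Bregman divergences controlled by the same argument, bounds the distance to the flow. Appendix C has the details.

### 3.5 Consequences for the Excess Risk

**Assumption 3** (Bounded optimum). The examples are i.i.d., and $F$ has a minimizer $w_*$ with $\|w_*\|\le1$.

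Let $\mathcal R(n,T)$ be the supremum of $\mathbb EF(w_T)-F(w_*)$ under Assumptions 1–3.

**Theorem 5.** *Let $n\ge n_0$ and $T\ge1$. If $\eta\le\eta_*$, then $\mathcal R(n,T)\le C(1/T+T/n)$. If $\eta_*<\eta<2(1-\beta)$, then*
$$c\left(\frac1T+\frac1{\ln^2n}\right)\le\mathcal R(n,T)\le C\left(\frac1T+\frac1{\ln^2n}+\frac Tn\right).$$
*In the second case there is one problem in dimension $O(n)$ on which, for every sample, every iterate has excess risk at least $c/\ln^2n$.*

The proof is in Appendix D. Reaching excess risk $\varepsilon$ therefore takes $O(\varepsilon^{-2})$ samples up to the threshold and $\exp(\Theta(\varepsilon^{-1/2}))$ samples above it. No stopping rule avoids this cost.

## 4 Conclusion

The heavy-ball stability conjecture holds exactly up to $\eta L=2(1-\beta)^2/(1+\beta)$, the point at which products of momentum matrices stop being dominated by their extreme power. Beyond that point, and up to the classical convergence limit, HB still optimizes and still learns, but its worst-case statistical rate is only $1/\ln^2n$. Our results above the threshold concern full batches and fixed $(\eta,\beta)$. Small batches in that range remain open.

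## A Proof for Section 3.2: Instability above the Threshold

We write $D_f(w,w')=f(w)-f(w')-\langle\nabla f(w'),w-w'\rangle$. Standard tools are collected in Appendix E.

The proof has three layers. We find time-varying convex objectives on which HB expands, merge them into one fixed objective, and start the expansion by changing one example.

### A.1 An Expanding Rotation

For $r\ne0$, the value of $\zeta$ in (3.2) is $\zeta(r)=(1+\beta-r-\beta/r)/\eta$. At $r=e^{i\vartheta}$,
$$\eta\zeta=(1+\beta)(1-\cos\vartheta)-i(1-\beta)\sin\vartheta,\qquad \lim_{\vartheta\to0}\frac{\operatorname{Re}\zeta}{|\zeta|^2}=\frac\eta{\eta_*}>1.$$
The inequality $\operatorname{Re}\zeta>|\zeta|^2$ describes the open disc $|\zeta-\frac12|<\frac12$. It holds for small $\vartheta\neq0$ and persists when $|r|$ is increased slightly. Hence $\rho_*>1$.

By continuity of roots, we can fix $\zeta$ in the open disc with a root $r$ of modulus $\rho\ge\rho_1$. Fix $\lambda\in[\frac12,1)$ with $\operatorname{Re}\zeta\ge|\zeta|^2/\lambda$. The sequence $s_t=r^t-(\beta/r)^t$ satisfies $s_0=0$ and, for $t\ge1$,
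$$s_{t+1}=(1+\beta-\eta\zeta)s_t-\beta s_{t-1},\qquad(1-\beta)\rho^t\le|s_t|\le2\rho^t.\tag{A.1}$$
We regard $\mathbb C^m$ as a real Euclidean space.

**Lemma 2.** *For each $y\in\mathbb C$, there is a convex, $\lambda$-smooth, $|y|$-Lipschitz function $R_y$ on $\mathbb C^m$ with $\nabla R_y(yu)=\zeta yu$ for every real unit vector $u$.*

*Proof.* Apply Lemma 8 to the points $yu$, with gradients $\zeta yu$ and values $0$. Its condition reads
$$\operatorname{Re}\zeta\,|y|^2(1-\langle u,u'\rangle)\ge\lambda^{-1}|\zeta|^2|y|^2(1-\langle u,u'\rangle),$$
which holds by the choice of $\lambda$. The Lipschitz bound follows from $|\zeta|\le1$. ∎

### A.2 From Time-Varying to Fixed Objectives

One extra coordinate will serve as a clock. Given $K\ge1$, put $\omega_t=\rho^{-t}+\rho^{t-K}$ for $0\le t<K$ and $\omega_t=0$ for $t\ge K$.

**Lemma 3.** *There is $\delta>0$, independent of $K$ and $d$, and there are numbers $a_t\ge0$, $x_t=\eta\sum_{s<t}\gamma_{t-s}a_s$ and $0\le x_*\le CK$, with the following property. Let each $h_t:\mathbb R^d\to\mathbb R$ be convex, $\lambda$-smooth and $\delta\omega_t$-Lipschitz. Then some convex, $\lambda$-smooth, $\frac12$-Lipschitz function $\Phi\ge0$ on $\mathbb R\times\mathbb R^d$ satisfies $\Phi(x_*,0)=0$ and*
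$$\nabla\Phi(x_t,Y)=(-a_t,\nabla h_t(Y))\qquad\text{for all }t\ge0,\ \|Y\|\le1.$$

*Proof.* **(1) The clock.** Let $\mu=\frac{\eta(\rho-1)}{32(\rho+1)}$, so that $\mu\sum_t\omega_t\le\eta/32<1/8$. Set $a_0=\frac14$ and $a_{t+1}=a_t-\mu\omega_t$ for $t<K$. For $t\le K$ we then have $a_t\ge\frac18$ and $x_{t+1}-x_t\ge\eta a_t\ge\eta/8$.

Define $\phi'(x_t)=-a_t$ for $t\le K$ and interpolate linearly. The slopes lie in $[0,\frac14]$. Extend $\phi'$ as a constant to the left of $x_0=0$. To the right of $x_K$, extend it with slope $\frac14$ until it vanishes at $x_*=x_K+4a_K\le CK$, and by zero afterwards.

With $\phi(x_*)=0$, the function $\phi$ is convex, $\frac14$-smooth and $\frac14$-Lipschitz. For $t>K$, define $a_t=-\phi'(x_t)\ge0$ recursively. The whole sequence $x_t$ is nondecreasing.

Treat $*$ as a further time, later than all others, with $a_*=\omega_*=0$ and $h_*=0$. Since $D_\phi(x_t,x_s)\ge2(a_t-a_s)^2$ and $\lambda\ge\frac12$,
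$$\sigma(t,s):=D_\phi(x_t,x_s)-\frac{(a_t-a_s)^2}{2\lambda}\ge\frac12D_\phi(x_t,x_s).$$
Let $s<K$. If $t>s$, then
$$D_\phi(x_t,x_s)\ge D_\phi(x_{s+1},x_s)\ge\mu\eta\,\omega_s/16.$$
If $t<s$, the same argument gives the bound with $\omega_{s-1}\ge\omega_s/\rho$ in place of $\omega_s$. With $\delta=\mu\eta/(256\rho)$, we obtain
$$\sigma(t,s)\ge8\delta\omega_s\qquad\text{for all }t\ne s.\tag{A.2}$$

**(2) Interpolation.** Add constants so that $h_t(0)=2\delta\omega_t$. At each point $(x_t,Y)$ with $\|Y\|\le1$, prescribe the value $\phi(x_t)+h_t(Y)$ and the gradient $(-a_t,q)$, where $q=\nabla h_t(Y)$. Put
$$\tilde h=h_t(Y)-\frac{\|q\|^2}{2\lambda}\in[0,3\delta\omega_t],\qquad \tilde Y=Y-\frac q\lambda,\qquad\|\tilde Y\|\le2.$$
Use primes for a second point $(x_s,Y')$. The left side of (E.1) minus its right side equals
$$\sigma(t,s)+\big[\tilde h-\tilde h'-\langle q',\tilde Y-\tilde Y'\rangle\big].$$
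If $t=s$, this is nonnegative because $h_t$ is convex and $\lambda$-smooth. If $t\ne s$, the bracket is at least $-7\delta\omega_s$, and (A.2) applies.

All prescribed gradients have norm at most $\frac12$, so Lemma 8 provides $\Phi$. Its value and gradient vanish at $(x_*,0)$, hence $\Phi\ge0$. ∎

### A.3 Proof of Theorem 1

Take $K=T$ and $Y\in\mathbb C$. Let $y_t=\epsilon\min\{1/n,\rho^{-T}\}\,s_t$ for a small constant $\epsilon>0$. For $z\in\{-1,0,1\}$, define
$$h_0^z(Y)=-\frac{zn}{\eta}\langle y_1,Y\rangle,\qquad h_t=R_{y_t}\ \ (1\le t<T),\qquad h_t=0\ \ (t\ge T).$$
By (A.1), a small enough $\epsilon$ ensures the Lipschitz conditions of Lemma 3 and $|y_t|\le1$ for $t\le T$. Let $\ell(\cdot;z)$ be the resulting functions $\Phi$. They share the same clock.

Run HB on the samples $(\pm1,0,\dots,0)$. The first step reaches $(x_1,\pm y_1)$. By Lemma 2, (A.1) and induction, the iterates are $(x_t,\pm y_t)$ for all $t\le T$. Their final distance is
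$$2|y_T|\ge2\epsilon(1-\beta)\min\{\rho^T/n,\,1\}.$$
Separately, the linear loss $\ell(w;z)=zw$ with $z=\pm1$ gives distance $\frac{2\eta}n\sum_{k=1}^T\gamma_k\ge2\eta T/n$. The larger of the two bounds is at least their average. ∎

## B Proof for Section 3.3: Stability below the Threshold

### B.1 Proof of Lemma 1

Fix a vector $e$. Let $x_0=0$, $x_1=e$, and
$$x_{s+1}=(1+\beta)x_s-\beta x_{s-1}-u_s,\qquad u_s=A_sx_s.$$
We must show that $\|x_k\|\le\gamma_k\|e\|$. Unrolling gives $x_s=\gamma_se-y_s$, where $y_s=\sum_{j=1}^{s-1}\gamma_{s-j}u_j$. The assumption on $A_s$ gives $\|u_s\|^2\le\eta_*\langle u_s,x_s\rangle$, that is,
$$q_s:=\frac{\|u_s\|^2}{\eta_*}+\langle u_s,y_s\rangle\le\gamma_s\langle u_s,e\rangle.\tag{B.1}$$

**(1) The partial sums are nonnegative.** Let $Q_m=\sum_{s=1}^mq_s$ and $P_m=\sum_{s=1}^mu_s$. Since $\frac{1-\beta}{\eta_*}=\frac12+\frac\beta{1-\beta}$,
$$(1-\beta)Q_m=\frac12\|P_m\|^2+\frac\beta{1-\beta}\sum_{s\le m}\|u_s\|^2-\sum_{j<s\le m}\beta^{s-j}\langle u_s,u_j\rangle\ge\frac12\|P_m\|^2.\tag{B.2}$$
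The inequality holds because, by Cauchy–Schwarz, the terms with lag $s-j=i$ sum to at most $\beta^i\sum_{s\le m}\|u_s\|^2$.

**(2) Summation by parts.** Put $\nu_s=\gamma_{k-s}/\gamma_s$. Then $\nu_k=0$ and
$$\nu_m-\nu_{m+1}\ge\frac{\gamma_{k-m}-\gamma_{k-m-1}}{\gamma_m}\ge(1-\beta)\beta^{k-1-m}.$$
By (B.1) and (B.2),
$$\langle e,y_k\rangle\ge\sum_{s=1}^{k-1}\nu_sq_s=\sum_{m=1}^{k-1}(\nu_m-\nu_{m+1})Q_m\ge\frac12\sum_{m=1}^{k-1}\beta^{k-1-m}\|P_m\|^2.$$
We also have $y_k=\sum_{m=1}^{k-1}\beta^{k-1-m}P_m$, and these weights sum to at most $\gamma_k$. Cauchy–Schwarz gives $\|y_k\|^2\le2\gamma_k\langle e,y_k\rangle$. Therefore
$$\|x_k\|^2=\gamma_k^2\|e\|^2-2\gamma_k\langle e,y_k\rangle+\|y_k\|^2\le\gamma_k^2\|e\|^2.\qquad∎$$

### B.2 Proof of Theorem 2 and Remark 1

Let the samples differ at index $i$. Let $f_t,f_t'$ be the two batch losses and $\Delta_t=w_t-w'_t$. By Lemma 7(a),
$$\Delta_{t+1}=\big((1+\beta)I-\eta_tH_t\big)\Delta_t-\beta\Delta_{t-1}-\eta_te_t,\qquad0\preceq H_t\preceq I,\tag{B.3}$$
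where $e_t=\nabla f_t(w_t')-\nabla f_t'(w'_t)$. Once the realized matrices $H_t$ are fixed, this recursion is linear. Lemma 1 gives, on every sample path,
$$\|\Delta_T\|\le\sum_{t<T}\eta_t\gamma_{T-t}\|e_t\|.\tag{B.4}$$
Since $\|e_t\|\le\frac2M\mathbf 1\{i\in\mathcal B_t\}$, taking expectations proves the bound. Every inequality is an equality for $\ell(w;z)=zw$ with $z_i=1$ and $z_i'=-1$.

For Remark 1, let $I_t$ indicate that index $i$ is drawn, and put $X_t=\|\nabla\ell(w_t;z_i)-\nabla\ell(w'_t;z_i')\|$. When $I_t=1$, take $H_t=0$ and let $e_t$ be the entire gradient difference. Then (B.4) gives $\|\Delta_T\|\le\alpha\sum_{t<T}I_tX_t$. The terms $(I_t-\frac1n)X_t$ are martingale differences, so
$$\mathbb E\|\Delta_T\|^2\le2\alpha^2\Big(\frac1n+\frac T{n^2}\Big)\sum_{t<T}\mathbb EX_t^2.$$
Lemma 7(b) and exchangeability give $\mathbb EX_t^2\le8\,\mathbb E\ell(w_t;z_i)=8\,\mathbb EF_S(w_t)$. ∎

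## C Proof for Section 3.4: Saturation of the Instability

Here $f$ is convex and 1-smooth, $g_t=\nabla f(w_t)$, and $b_t=\|g_t\|+\|v_t\|$. The condition $\eta<2(1-\beta)$ says that $\varepsilon_0:=\frac1\alpha-\frac12>0$. We will use the elementary inequality
$$\langle\beta x-y,y\rangle\le\tfrac\beta2(\|x\|^2-\|y\|^2)-(1-\beta)\|y\|^2.\tag{C.1}$$
In C.1 and C.2 we allow arbitrary $w_0$ and $v_0$, so that any time $s$ can serve as time $0$.

### C.1 Energy in a Moving Frame

**Lemma 4.** *For $k=\lceil1/(1-\beta)\rceil$,*
$$\sup_{t\ge0}b_t^2+\sum_{t\ge0}\|v_{t+1}-v_t\|^2+\sum_{t\ge0}D_f(w_{t+k},w_t)\le Cb_0^2.$$

*Proof.* Fix $\theta\in(0,\frac12]$ so small that $\eta':=\eta-\alpha\theta>0$ and $2\alpha\theta/\eta'^2\le\varepsilon_0/2$. Let $l_t$ be the tangent affine function of $f$ at $w_t$. Define affine minorants of $f$ by
$$m_{-1}=l_0,\qquad m_t=(1-\theta)m_{t-1}+\theta l_t.$$
Put
$$p_t=\nabla m_t,\qquad\xi_t=g_t-p_{t-1},\qquad\tilde v_t=v_t+\alpha p_{t-1},\qquad d_t=f(w_t)-m_{t-1}(w_t).$$
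Then $d_0=0$ and $p_0=g_0$. Lemma 7(b), applied to $f-m_{t-1}$, gives $\|\xi_t\|^2\le2d_t$. Substitution into (3.1) gives
$$p_t=p_{t-1}+\theta\xi_t,\qquad\tilde v_{t+1}=\beta\tilde v_t-\eta'\xi_t.\tag{C.2}$$

The function $h=f-m_t$ has value $(1-\theta)d_t$ and gradient $(1-\theta)\xi_t$ at $w_t$. It has value $d_{t+1}$ and gradient $\xi_{t+1}$ at $w_{t+1}$. Consider the point
$$x=w_t+\tilde v_{t+1}=w_{t+1}+\alpha p_t.$$
Bound $h(x)$ from below by convexity at $w_{t+1}$, and from above by smoothness at $w_t$. This yields
$$d_{t+1}\le(1-\theta)d_t+(1-\theta)\langle\xi_t,\tilde v_{t+1}\rangle+\tfrac12\|\tilde v_{t+1}\|^2-\alpha\langle\xi_{t+1},p_t\rangle.\tag{C.3}$$
Let $\kappa=(1-\theta)/\eta'\ge1/\eta$. By (C.1) and (C.2),
$$(1-\theta)\langle\xi_t,\tilde v_{t+1}\rangle+\tfrac12\|\tilde v_{t+1}\|^2\le\tfrac{\kappa\beta}2\big(\|\tilde v_t\|^2-\|\tilde v_{t+1}\|^2\big)-\varepsilon_0\|\tilde v_{t+1}\|^2,$$
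$$-\alpha\langle\xi_{t+1},p_t\rangle=\tfrac\alpha{2\theta}\big(\|p_t\|^2-\|p_{t+1}\|^2\big)+\tfrac{\alpha\theta}2\|\xi_{t+1}\|^2.$$
Summing (C.3) over $0\le t<N$ gives
$$d_N+\theta\sum_{t<N}d_t+\varepsilon_0\sum_{t=1}^N\|\tilde v_t\|^2+\frac\alpha{2\theta}\|p_N\|^2\le Cb_0^2+\frac{\alpha\theta}2\sum_{t=1}^N\|\xi_t\|^2.$$
On the right, the term $t=N$ is at most $\alpha\theta d_N\le d_N$. By (C.2), the other terms of the sum total at most
$$\frac{2\alpha\theta}{\eta'^2}\sum_{t=1}^N\|\tilde v_t\|^2\le\frac{\varepsilon_0}2\sum_{t=1}^N\|\tilde v_t\|^2.$$
Both contributions are absorbed by the left side. As $N$ is arbitrary,
$$\sup_t\|p_t\|^2+\sum_t\big(d_t+\|\tilde v_t\|^2+\|\xi_t\|^2\big)\le Cb_0^2.$$

The first two claims follow from $g_t=p_{t-1}+\xi_t$, $v_t=\tilde v_t-\alpha p_{t-1}$ and $v_{t+1}-v_t=\tilde v_{t+1}-\tilde v_t-\alpha\theta\xi_t$. For the third, $m_{t+k-1}$ is a convex combination of tangents that gives $l_t$ weight at least $\theta(1-\theta)^{k-1}$. Hence $D_f(w_{t+k},w_t)\le Cd_{t+k}$. ∎

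### C.2 Proof of Theorem 3

Take $s=0$. Following Ghadimi et al. (2015), let $\hat w_t=w_t+\frac\beta{1-\beta}v_t$, which satisfies $\hat w_{t+1}=\hat w_t-\alpha g_t$. Let $\hat w(\tau)$ be its piecewise linear interpolation, and let $u(\tau)=U_{\alpha\tau}(w_0)$. For $\tau\in(t,t+1)$, the three-point identity gives
$$\frac1{2\alpha}\frac{d}{d\tau}\|\hat w-u\|^2=-\langle g_t-\nabla f(u),\hat w-u\rangle=D_f(\hat w,w_t)-D_f(\hat w,u)-D_f(u,w_t)\le D_f(\hat w,w_t).$$

The vector $\hat w(\tau)-w_t$ is a nonnegative combination of $v_t$ and $v_{t+1}$ whose coefficients sum to some $j\le k$. Put $x=w_t+\frac jk(w_{t+k}-w_t)$. Then $\hat w(\tau)-x$ is a combination of $v_t,\dots,v_{t+k}$ with bounded coefficients that sum to zero. Apply Lemma 7(b) to $D_f(\cdot,w_t)$, and then use its convexity:
$$D_f(\hat w,w_t)\le2D_f(x,w_t)+\|\hat w-x\|^2\le2D_f(w_{t+k},w_t)+C\sum_{i=t}^{t+k-1}\|v_{i+1}-v_i\|^2.$$
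Integrating over $\tau$ and using Lemma 4,
$$\|\hat w_t-u(t)\|^2\le\|\hat w_0-w_0\|^2+Cb_0^2\le Cb_0^2.$$
Finally, $\|w_t-\hat w_t\|\le Cb_t\le Cb_0$. ∎

### C.3 Proof of Corollary 4

**Lemma 5.** *Let $\rho>\rho_*$. Every solution of (B.3) with $\eta_t\equiv\eta$ and $\Delta_{-1}=\Delta_0=0$ satisfies*
$$\|\Delta_T\|^2\le C\sum_{t<T}\rho^{2(T-t)}\|e_t\|^2.$$

*Proof.* Let $P(r)=r+\beta/r-1-\beta+\eta/2$. The equation in (3.2) reads $P(r)=\eta(\frac12-\zeta)$. Hence $|P(r)|>\eta/2$ whenever $|r|>\rho_*$. On the circle $|r|=\rho$, compactness gives $|P|\ge\eta/(2q)$ for some $q<1$.

For $t<T$, rewrite (B.3) as
$$\Delta_{t+1}-(1+\beta-\tfrac\eta2)\Delta_t+\beta\Delta_{t-1}=u_t,\qquad u_t=\eta(\tfrac12I-H_t)\Delta_t-\eta e_t.$$
Continue the recursion with $u_t=e_t=0$ for $t\ge T$. Then $\sum_t\Delta_tr^{-t}=P(r)^{-1}\sum_tu_tr^{-t}$, which is analytic on $|r|>\rho_*$. In the norm $\|x\|_\rho^2=\sum_t\rho^{-2t}\|x_t\|^2$, Parseval's identity gives
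$$\|\Delta\|_\rho\le\frac{2q}\eta\|u\|_\rho\le q\|\Delta\|_\rho+2q\|e\|_\rho.$$
Rearranging proves the claim. ∎

For neighboring samples $\|e_t\|\le2/n$, so Lemma 5 gives $\mathrm{Stab}(n,T)\le C\rho_2^T/n$. By Theorem 3 with $s=0$, each run stays within distance $C$ of its own gradient flow. By Lemma 7(c), the two flows end within distance $2\alpha T/n$. Thus also $\mathrm{Stab}(n,T)\le C+2\alpha T/n$. Taking the smaller bound proves the corollary. ∎

## D Proof for Section 3.5: Consequences for the Excess Risk

### D.1 Upper Bounds

**Lemma 6.** *Let $\eta<2(1-\beta)$, let $f$ be convex, 1-smooth and 1-Lipschitz, and let $\|w_*\|\le1$. Then HB on $f$ satisfies $f(w_T)-f(w_*)\le C/T$. If $w_*$ minimizes $f$, then also $\|w_T-w_*\|\le C$ and $b_T\le C/T$.*

*Proof.* Let $E_t=f(w_t)-f(w_*)+\frac\beta{2\eta}\|v_t\|^2$, so $E_0\le1$. Smoothness, the identity $\eta g_t=\beta v_t-v_{t+1}$ and (C.1) give
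$$E_{t+1}\le E_t-\varepsilon_0\|v_{t+1}\|^2.$$
If $E_T<0$, the first claim is trivial and $w_*$ is not a minimizer. Otherwise $\sum_{t\le T}\|v_t\|^2\le1/\varepsilon_0$. Convexity gives
$$\|\hat w_{t+1}-w_*\|^2\le\|\hat w_t-w_*\|^2-2\alpha E_t+C(\|v_t\|^2+\|v_{t+1}\|^2).$$
Summing yields $\|\hat w_T-w_*\|^2+2\alpha TE_T\le C$, which proves the first two claims.

If $w_*$ is a minimizer, then $\sum_{s>T/2}b_s^2\le CE_{\lfloor T/2\rfloor}\le C/T$. Lemma 4 gives $b_T\le Cb_s$ for every $s\le T$. Hence $b_T^2\le C/T^2$. ∎

**Case 1: $\eta\le\eta_*$.** Apply Lemma 6 to $F_S$ and use $\mathbb EF_S(w_*)=F(w_*)$. Theorem 2 and Lemma 7(d) then give $\mathcal R(n,T)\le C(1/T+T/n)$.

**Case 2: $\eta_*<\eta<2(1-\beta)$.** Let $w_t'$ now be the deterministic run of HB on $F$. The difference $w_t-w'_t$ satisfies (B.3) with $e_t=\nabla F_S(w'_t)-\nabla F(w_t')$, and $\mathbb E\|e_t\|^2\le1/n$. Take $\rho=2\rho_*$ and $K=\lfloor\frac18\log_\rho n\rfloor$. Lemma 5 gives
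$$\mathbb E\|w_t-w_t'\|^2\le Cn^{-1/2}\qquad(t\le2K).\tag{D.1}$$
By Lemma 7(b), every point $u$ satisfies
$$F(w_T)-F(w_*)\le2\big(F(u)-F(w_*)\big)+\|w_T-u\|^2.\tag{D.2}$$
For $T\le2K$, take $u=w'_T$ and apply Lemma 6 and (D.1).

For $T>2K$, let $u$ be the result of running gradient flow on $F_S$ for time $\alpha(T-K)$ from the deterministic point $w_K'$. By Lemma 6 for $F$, (D.1) and the bound on $e_K$, the empirical run has $\mathbb Eb_K^2\le C/K^2$. Theorem 3 with $s=K$ and nonexpansiveness of the flow then give
$$\mathbb E\|w_T-u\|^2\le C/K^2.$$
Since $\|w'_K-w_*\|\le C$, Lemma 7(c,d) gives $\mathbb EF(u)-F(w_*)\le C(1/T+T/n)$. Substituting into (D.2) finishes the proof. ∎

### D.2 Lower Bound

The first step of HB records the sample. The second selects a direction associated with that sample. The rotation of Appendix A then amplifies this direction, which the unseen examples penalize.

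Fix $r,\rho,\zeta,\lambda$ as in Appendix A.1, and let $K=\lceil2\log_\rho n\rceil$. Below, $\epsilon$ is a small constant and $n$ is large.

**(1) The amplitude.** Let $y_0=0$ and $y_t=\epsilon\rho^{-K}s_{t-1}$ for $1\le t\le K$. For $t\ge K$, let $y_{t+1}=y_t+\beta(y_t-y_{t-1})$. Then $y_t-y_\infty=\beta^{t-K}(y_K-y_\infty)$ for $t\ge K$, where $y_\infty=(y_K-\beta y_{K-1})/(1-\beta)$. Since $|r-\beta|\ge1-\beta$,
$$|y_K-\beta y_{K-1}|\ge\epsilon\big((1-\beta)\rho^{-2}-2\rho^{-K}\big).$$
Consequently,
$$\bar y:=\sup_t|y_t|\le C\epsilon,\qquad|y_t|\ge\frac{\epsilon}{4\rho^2}\quad(t\ge2K).\tag{D.3}$$

**(2) The directions.** Let $z$ be uniform on $\{1,\dots,2n\}$. A sample has an empirical distribution $\pi\in\mathbb R^{2n}$. There are at most $8^n$ possible vectors $\pi$, and distinct ones are at distance at least $1/n$.

Choose unit vectors $u_\pi\in\mathbb R^m$ with $|\langle u_\pi,u_{\pi'}\rangle|\le\chi$ for $\pi\ne\pi'$, where the constant $\chi>0$ satisfies $\chi\bar y\le\epsilon/(8\rho^2)$. Normalized random sign vectors, Hoeffding's inequality and a union bound show that $m=O(n)$ suffices.

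**(3) The dynamics.** Write $Y=(E,V)\in\mathbb R^{2n}\times\mathbb C^m$. Let $h_0^z(E,V)=-\epsilon E_z/\eta$. Let $h_1$ interpolate, for all $\pi$, the data
$$h_1(\epsilon\pi,0)=\tfrac\lambda4\epsilon^2\|\pi\|^2,\qquad\nabla h_1(\epsilon\pi,0)=\big(\tfrac\lambda2\epsilon\pi,\ -y_2u_\pi/\eta\big).$$
For $\pi\ne\pi'$, condition (E.1) holds if
$$\frac\lambda8\epsilon^2\|\pi-\pi'\|^2\ge\frac{2|y_2|^2}{\lambda\eta^2}.$$
This is true for large $n$ because $|y_2|\le2\epsilon\rho/n^2$. Finally, let $h_t(E,V)=R_{y_t}(V)$ for $2\le t<K$, and $h_t=0$ afterwards.

For small $\epsilon$, Lemma 3 applies and gives functions $\Phi_z$. By induction, HB on their empirical average has iterates
$$w_t=\Big(x_t,\ \big(\gamma_t-\tfrac{\eta\lambda}2\gamma_{t-1}\big)\epsilon\pi,\ y_tu_\pi\Big)\qquad(t\ge1).\tag{D.4}$$
The $Y$-component has norm $O(\epsilon)$, so it stays in the unit ball as Lemma 3 requires.

**(4) The penalty.** Let $\mathcal K_z$ be the convex hull of $\{yu_{\pi'}:y\in\mathbb C,\ |y|\le\bar y,\ \pi'_z>0\}$. Let $\psi_z$ be the Moreau envelope, with parameter 1, of $\operatorname{dist}(\cdot,\mathcal K_z)$. It is convex, 1-smooth and 1-Lipschitz, and equals half the squared distance when that distance is at most 1. Define
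$$\ell(w;z)=\Phi_z(w)+(1-\lambda)\psi_z(V).$$
This loss satisfies Assumptions 1 and 2, is nonnegative, and vanishes at $(x_*,0,0)$ for every $z$.

If $z$ is in the sample, then $y_tu_\pi\in\mathcal K_z$ for all $t$. The penalty therefore contributes no gradient, and (D.4) still holds.

If $z$ is not in the sample, the 1-Lipschitz linear map $V\mapsto u_\pi^\top V$ has modulus at most $\chi\bar y$ on $\mathcal K_z$ and equals $y_t$ at $y_tu_\pi$. By (D.3),
$$\operatorname{dist}(y_tu_\pi,\mathcal K_z)\ge\epsilon/(8\rho^2)\qquad(t\ge2K).$$
At least half of all $z$ are missing from the sample, so $F(w_t)\ge c$ for $t\ge2K$.

Now replace $\ell(w;z)$ by $B^{-2}\ell(Bw;z)$, where $B=2+2x_*\le CK$. This preserves smoothness and divides the iterates by $B$. The Lipschitz constant and the norm of the minimizer become at most $\frac12$. The excess risk is at least $c/K^2$ for all $t\ge2K$.

**(5) Early iterates.** Given $N\ge1$, let $\tau=1/(8(1+\alpha N))$. Define $\varphi_N$ on $\mathbb R$ by
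$$\varphi_N(\tfrac12)=0,\qquad\varphi_N'(x)=\max\{-\tau,\ \min\{0,\,x-\tfrac12\}\}.$$
For $t\le N$, the HB iterate on $\varphi_N$ is at most $\alpha\tau N\le\frac18$, so its value is at least $\tau/4\ge c/N$. Taking $N=T$ gives $\mathcal R(n,T)\ge c/T$.

Finally, add $\varphi_{2K}$ in a new coordinate to the rescaled loss of step (4). Assumptions 1–3 hold, the dimension is $O(n)$, and every iterate has excess risk at least $c/K^2\ge c/\ln^2n$. This completes the proof of Theorem 5. ∎

## E Preliminary: Useful Lemmas

**Lemma 7.** *Let $f$ be convex and 1-smooth.*

*(a) For all $w,w'$, there is a symmetric $0\preceq H\preceq I$ with $\nabla f(w)-\nabla f(w')=H(w-w')$.*

*(b) If $f\ge0$, then $\|\nabla f(w)\|^2\le2f(w)$ and $f(w')\le2f(w)+\|w-w'\|^2$.*

*(c) The flow $U_\tau$ is nonexpansive, and $f(U_\tau(w))-f(w')\le\|w-w'\|^2/(2\tau)$. If the gradients of two such functions differ by at most $\epsilon$ everywhere, their flows from a common point differ by at most $\epsilon\tau$ at time $\tau$.*

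*(d) (Bousquet and Elisseeff, 2002.) If an algorithm has uniform stability $\epsilon$, its output $w$ on an i.i.d. sample satisfies $|\mathbb E[F(w)-F_S(w)]|\le\epsilon$.*

*Proof of (a)–(c).* For (a), let $u$ be the gradient difference. Take $H=uu^\top/\langle u,w-w'\rangle$, or $H=0$ if $u=0$. Cocoercivity gives $H\preceq I$.

For (b), use $0\le f(w-\nabla f(w))\le f(w)-\frac12\|\nabla f(w)\|^2$. The second claim then follows from smoothness and Young's inequality.

For (c), the two distance bounds follow by differentiating the squared distance and using monotonicity of $\nabla f$. For the rate, integrate $\frac12\frac d{d\tau}\|u-w'\|^2\le f(w')-f(u)$ and note that $f(u)$ is nonincreasing along the flow. ∎

The last lemma is the interpolation theorem of Taylor et al. (2017). We include a proof because we need infinite index sets and a Lipschitz bound.

**Lemma 8.** *Let $(X_i,g_i,f_i)$ be any nonempty family with $\|g_i\|\le G$ and*
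$$f_i-f_j-\langle g_j,X_i-X_j\rangle\ge\frac1{2\lambda}\|g_i-g_j\|^2\qquad\text{for all }i,j.\tag{E.1}$$
*Then some convex, $\lambda$-smooth, $G$-Lipschitz function $f$ satisfies $f(X_i)=f_i$ and $\nabla f(X_i)=g_i$ for all $i$.*

*Proof.* Put $\tilde X_i=X_i-g_i/\lambda$ and $\tilde f_i=f_i-\|g_i\|^2/(2\lambda)$. Then (E.1) is equivalent to $\tilde f_i\ge\tilde f_j+\langle g_j,\tilde X_i-\tilde X_j\rangle$. Hence
$$h(X)=\sup_j\{\tilde f_j+\langle g_j,X-\tilde X_j\rangle\}$$
is finite, convex and $G$-Lipschitz, with $h(\tilde X_i)=\tilde f_i$ and $g_i\in\partial h(\tilde X_i)$.

Its Moreau envelope $f(X)=\min_{X'}\{h(X')+\frac\lambda2\|X-X'\|^2\}$ is convex, $\lambda$-smooth and $G$-Lipschitz. At $X=X_i$ the minimum is attained at $\tilde X_i$, which gives the required value and gradient. ∎
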